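# Provably Efficient Learning in Large Monotone Markov Games: The Nash Gap Threshold Is 1/N

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in $N$-player episodic Markov games whose players move on independent copies of an unknown Markov decision process. Rewards depend on the empirical distribution of the population, and they are Lipschitz and Lasry–Lions monotone. Existing efficient methods learn the mean-field limit, whose equilibrium can have Nash gap of order $N^{-1/2}$ in the actual game. We show that the smallest efficiently learnable gap is of order $1/N$, up to logarithms and polynomial factors in the size of one player's problem. For every $\varepsilon\ge\tilde O(1/N)$, a polynomial-time barrier method over occupancy measures finds an $\varepsilon$-Nash equilibrium in $\tilde O(1+1/(N\varepsilon^2))$ episodes, which is optimal in $N$ and $\varepsilon$. Over $T$ episodes it yields Nash regret $\tilde O(\sqrt T+T/N)$, compared with the previous $\tilde O(T^{11/12}+N^{-1/6}T)$. Below the threshold, learning requires exponentially many episodes and computation is PPAD-hard.

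## 1 Introduction

Many multi-agent reinforcement learning (RL) problems involve a large number of similar agents who affect each other only through aggregate quantities, such as the load on a road or a server. Mean-field games model such problems by sending the number of players $N$ to infinity (Huang et al., 2006; Lasry and Lions, 2007). If rewards satisfy the Lasry–Lions monotonicity condition, which expresses aversion to crowding, the limit game is tractable (Perrin et al., 2020; Pérolat et al., 2022).

The game that is actually played has finitely many players. Hu and Zhang (2024) gave a fully polynomial online algorithm for it. Their Nash regret is $\tilde O(T^{11/12}+N^{-1/6}T)$ under monotonicity and $\tilde O(T^{3/4}+N^{-1/2}T)$ under strong monotonicity. Solving the limit game more accurately cannot bring the per-episode error below $N^{-1/2}$, because even its exact equilibrium can have an error of this order (see Example 1 and Yardim et al., 2024). This leaves open how accurately the finite game itself can be learned.

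We answer this question by working directly with the expected rewards of the $N$-player game. These can differ from the mean-field rewards by $N^{-1/2}$, and they need not be monotone. However, they violate monotonicity only at order $1/N$.

**Contribution.** We prove this near-monotonicity by a coupling argument, without smoothness of the rewards. We then design an algorithm whose Nash gap is linear in the violation, whereas the usual regularization analysis would lose a square root and return to $N^{-1/2}$. The algorithm uses only sampled trajectories and rewards, and it needs no reachability assumption. Finally, we embed an arbitrary fixed-point problem in a monotone game at scale $1/N$, which gives a matching lower bound. To our knowledge, this is the first polynomial-time guarantee below $N^{-1/2}$ for Lipschitz monotone Markov games, and the first identification of the optimal exponent.

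**Related Work.** The closest work is Hu and Zhang (2024), whose model of independent transitions and centralized learning we follow. We use the occupancy-measure representation of games with independent transitions (Altman et al., 2008; Ding et al., 2023; Etesami, 2024). Our algorithm combines barrier path following (Nesterov and Nemirovskii, 1994), cutting planes with accuracy certificates (Nemirovski et al., 2010), and recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024). Appendix A gives further comparisons.

## 2 Problem Setup

Each of $N\ge2$ players controls its own copy of a layered Markov decision process. The state space is $S=S_1\cup\dots\cup S_H$, with disjoint layers and $S_1=\{s_1\}$. The action space $A$ has $|A|\ge2$. Write
$$Z_h=S_h\times A,\qquad Z=Z_1\cup\dots\cup Z_H,\qquad D=|Z|=|S||A|.$$
From $z\in Z_h$ with $h<H$, a player moves to a state in $S_{h+1}$ drawn from $P(\cdot\mid z)$, independently of the other players.

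Let $\mu_h\in\Delta(Z_h)$ be the empirical distribution of the players' state-action pairs at step $h$. A player at $z\in Z_h$ earns a reward in $[0,1]$ with conditional mean $r_z(\mu_h)$. Given the trajectories, rewards are independent across players, and they are revealed at the end of the episode. A policy uses only the player's own states, actions and private randomness.

The occupancy measure $q^\pi\in\mathbb R^Z$ of a policy $\pi$ lists its probabilities of visiting each pair. Occupancy measures form a polytope, described by nonnegativity and linear flow equations. Every point $x$ of this polytope is realized by the Markov policy $\pi^x(a\mid s)\propto x_{(s,a)}$ (Altman, 1999).

For a vector $x$ whose layers $x_h$ are probability distributions, define the *finite-population reward*
$$F_z(x)=\mathbb E\, r_z\Big(\tfrac1N\big(e_z+e_{\zeta_2}+\dots+e_{\zeta_N}\big)\Big),\qquad z\in Z_h,\tag{1}$$
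where $\zeta_2,\dots,\zeta_N$ are independent draws from $x_h$ and $e_z$ is a unit vector. By independence, a player who uses $\pi'$ while all others use $\pi$ has expected total reward exactly $\langle F(q^\pi),q^{\pi'}\rangle$.

**Learning Performance.** The learner knows neither $P$ nor $r$. In each episode it selects a profile $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ and observes all trajectories and rewards. Let $V_i$ be the expected total reward of player $i$. We define
$$\mathrm{Gap}(\boldsymbol\pi)=\max_i\max_{\pi'}\big(V_i(\pi',\boldsymbol\pi_{-i})-V_i(\boldsymbol\pi)\big),\qquad \mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{Gap}(\boldsymbol\pi^t).$$

**Assumption 1 (Lipschitz monotone rewards).** There is a known $L\ge1$ such that, for all $h$, all $\mu,\mu'\in\Delta(Z_h)$ and all $z\in Z_h$,
$$|r_z(\mu)-r_z(\mu')|\le L\|\mu-\mu'\|_1\quad\text{and}\quad\langle r(\mu)-r(\mu'),\mu-\mu'\rangle\le0 .$$

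Under this assumption, matching the mean-field equilibrium does not give a gap below $N^{-1/2}$, even if players use different policies.

**Example 1.** Let $H=2$ and $A=S_2=\{1,2\}$. Action $a$ leads to state $a$ with probability $3/4$, and only the second layer pays. State 2 pays $1/2$. State 1 pays $\frac12-\frac34t-\frac14|t|$, where $\frac12+t$ is the fraction of players in state 1. The mean-field equilibrium has $t=0$.

Take any profile with $\mathbb E t=0$. Conditioned on a given player being in state 1, we have $\mathbb Et\ge0$, and the transition noise gives $\mathbb E|t|=\Omega(N^{-1/2})$. Some player chooses action 1 with probability at least $1/2$, and it gains $\Omega(N^{-1/2})$ by switching to action 2.

Below, $\|\cdot\|$ is the Euclidean norm. Products, quotients and logarithms of vectors are coordinatewise.

## 3 Proposed Algorithm

Algorithm 1, Finite-Population Path Following (FPPF), has three stages. It estimates the transitions, follows a barrier path of $F$ over the estimated polytope, and refines the last point by recursive regularization. The design rests on the following property, proved in Appendix C.

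**Lemma 1 (Near-monotonicity).** Let Assumption 1 hold. For all $x,x'$ whose layers are distributions, $|F_z(x)-F_z(x')|\le L\|x_h-x'_h\|_1$ for $z\in Z_h$, and
$$\langle F(x)-F(x'),x-x'\rangle\le\frac{2L}{N}\|x-x'\|_1 .$$

Given a target gap $\varepsilon\le1$ and a failure probability $p$, we set
$$\tau_\star=\frac{\varepsilon}{4D},\qquad J=\Big\lceil\log_2\frac{6L}{\tau_\star}\Big\rceil,\qquad\delta=\frac{\tau_\star}{240J},\qquad\alpha=\frac{\delta}{16L}.\tag{2}$$

**Estimation of Transitions.** Let $n_0=\lceil2500H^2D^6\log(6D^2/p)/\alpha^2\rceil$. We process the layers $h=1,\dots,H-1$ in order, building an estimate $\hat P$ and marking some pairs as *trusted*. For a Markov policy $\pi$ and $z\in Z_h$, let $\tilde q^\pi_z$ be the probability under $\hat P$ of reaching $z$ through trusted pairs only. It depends only on earlier layers. For each $z\in Z_h$ we do the following.

1. Compute $\rho_z=\max_\pi\tilde q_z^\pi$ by dynamic programming.
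2. Collect $n_0$ trajectories of a maximizing policy, using $\lceil n_0/N\rceil$ episodes. Let $n_z$ of them visit $z$, and let $n_{z,s}$ of those continue to $s$.
3. Set $\hat P(s\mid z)=(n_{z,s}+1)/(n_z+|S_{h+1}|)$. Mark $z$ as trusted if $n_z\ge\max\{1,n_0\rho_z/2\}$.

Let $\hat q^\pi$ be the full occupancy measure of $\pi$ under $\hat P$.

**Lemma 2.** With probability at least $1-p/2$, every Markov policy satisfies $\|\hat q^\pi-q^\pi\|_1\le\alpha$.

Let $Q$ be the occupancy polytope of $\hat P$, and let $E$ be the null space of its flow equations. The set $Q_+$ of strictly positive points of $Q$ is nonempty because $\hat P>0$. On $Q_+$ we use the metric $\mathrm{dist}(x,x')=\|\log x-\log x'\|$.

**Barrier Step.** Around an anchor $w\in Q_+$ we write $x=w(1+u)$, where $u$ lies in the ball
$$B_w=\{u\in E_w:\|u\|\le1/2\},\qquad E_w=\{u:wu\in E\}.$$
Every such $x$ belongs to $Q_+$. With $\Pi_w$ the orthogonal projection onto $E_w$, define
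$$G_{w,\tau}(u)=\Pi_w\Big(wF(x)+\frac{\tau}{1+u}\Big)=\Pi_w\Big(\frac{xF(x)+\tau}{1+u}\Big).\tag{3}$$

To *query* this field at $u$, all players use $\pi^x$ for $m$ episodes. Let $y_z$ be the total reward collected at $z$, divided by $mN$. The answer is (3) with $y$ in place of $xF(x)$. In these coordinates we never divide by a small visitation probability. We take
$$m=\Big\lceil\frac{576L^2D\log(8DR/p)}{N\delta^2}\Big\rceil,$$
where $R=\tilde O(D^{5/2})$ is the deterministic bound on the number of queries given in Appendix B.

The subroutine $\mathrm{Locate}(G,\lambda)$ runs the ellipsoid method on $B_w$ with the answers as cuts, and returns a weighted average of the queried points. Appendix E specifies it. When $G$ is nearly $\lambda$-strongly monotone, the output is within $2\delta/\lambda$ of a solution.

**Recursive Regularization.** Distance $\delta/\tau$ from a solution only guarantees a gap of order $\tau+L\delta/\tau$, which is at least $\sqrt\delta$. We therefore add quadratic terms of doubling strength, each centered at the previous output. Each term changes the final residual by only $O(\delta)$. After $J$ doublings the problem is well conditioned, so a small distance implies a small residual.

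> **Algorithm 1: Finite-Population Path Following (FPPF)**
>
> 1. Set the parameters (2) and estimate $\hat P$.
> 2. Set $\tau=1600H$. Compute $w\in Q_+$ within distance $1/40$ of the maximizer of $\sum_z\log x_z$ over $Q$.
> 3. While $\tau>\tau_\star$:
>    - set $\tau\leftarrow\max\{\tau_\star,\ \tau/(1+\frac1{20\sqrt D})\}$;
>    - compute $u=\mathrm{Locate}(G_{w,\tau},\tau/3)$ and set $w\leftarrow w(1+u)$.
> 4. Set $G_0=G_{w,\tau_\star}$. For $j=0,\dots,J$:
>    - set $\lambda_j=2^j\tau_\star/3$ and compute $u_j=\mathrm{Locate}(G_j,\lambda_j)$;
>    - define $G_{j+1}(u)=G_j(u)-\lambda_j(u-u_j)$.
> 5. Output the profile in which every player uses $\pi^x$, where $x=w(1+u_J)$.

## 4 Performance Guarantees

We write $\tilde O(\cdot)$ to hide factors polylogarithmic in $D,L,N,T$ and $1/p$. Let
$$\varepsilon_N=\frac{8000\,LD\sqrt H\,\log_2N}{N}.$$

**Theorem 3 (Nash Gap and Sample Complexity).** Let Assumption 1 hold, and let $\varepsilon_N\le\varepsilon\le1$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm 1 outputs a profile with $\mathrm{Gap}\le\varepsilon$. It uses
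$$\tilde O\Big(D^{5/2}+\frac{L^2H^2D^9}{N\varepsilon^2}\Big)$$
episodes and $\mathrm{poly}(D,L,N,\log(1/p))$ arithmetic operations.

**Corollary 4 (Nash Regret).** Let Assumption 1 hold. For every $T$, a polynomial-time learner achieves, with probability at least $1-p$,
$$\mathrm{Regret}(T)\le\mathrm{poly}(D,L)\cdot\tilde O\Big(1+\frac{T^{2/3}}{N^{1/3}}+\frac TN\Big)\le\mathrm{poly}(D,L)\cdot\tilde O\Big(\sqrt T+\frac TN\Big).$$

Both results are proved in Appendix B. Corollary 4 improves both exponents of Hu and Zhang (2024), including those they obtain under strong monotonicity. We have not optimized the powers of $D$.

The term $1/(N\varepsilon^2)$ is necessary. Take $H=1$ and two actions with Bernoulli rewards of means $\frac12\pm2\varepsilon$, independent of the population, where $\varepsilon\le1/8$. An $\varepsilon$-Nash profile identifies the better action. This takes $\Omega(\varepsilon^{-2})$ samples, and one episode supplies $N$.

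The restriction on $\varepsilon$ is also necessary, up to factors polynomial in $D$ and $\log N$.

**Theorem 5 (Hardness Below the Threshold).** There are absolute constants $c,C>0$ with the following property. Let $|A|\ge C$, $N\ge C|A|^6$ and $\varepsilon=c/(|A|^6N)$. Consider games satisfying Assumption 1 with $L=1$, $H=2$, $|S|=2|A|+1$, known transitions and noiseless rewards.

1. Any learner that, on every such game, outputs a profile with $\mathrm{Gap}\le\varepsilon$ with probability at least $2/3$ needs at least $2^{c|A|}$ episodes.
2. For every learner and every $T\le2^{c|A|}$, some such game has $\mathrm{Regret}(T)\ge\varepsilon T$ with probability at least $1/3$.
3. If rewards are given by a circuit and $N$ is polynomial in $|A|$, computing a profile with $\mathrm{Gap}\le\varepsilon$ is PPAD-hard.

Appendix G gives the proof. It allows asymmetric profiles, and it still applies when the gap is averaged over players. Taking $N$ to be a large polynomial in $|A|$ shows that, for any fixed $a>0$, no learner reaches gap $\mathrm{poly}(D)\,N^{-1-a}$ in $\mathrm{poly}(D,N)$ episodes. Part 2 shows that the dependence of Corollary 4 on $T$ and $N$ is optimal for $N^2\le T\le2^{c|A|}$.

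## 5 Concluding Remarks

We have shown that $1/N$ is the threshold for efficiently learning Nash equilibria in Lipschitz monotone Markov games with independent transitions. The familiar $N^{-1/2}$ error comes from passing to the mean-field limit and can be avoided.

Several questions remain. Our upper and lower thresholds differ by a factor polynomial in $D$ and $\log N$. We do not know whether the regret term $T^{2/3}N^{-1/3}$ is needed when $T<N^2$. Our results do not cover decentralized learners, policies that observe the population, or transitions that depend on it.

---

# Supplementary Materials

## A Related Work

**Mean-field approximation.** Yardim et al. (2024) study the $N^{-1/2}$ approximation error of mean-field RL and prove hardness results for general mean-field games. In our hard instances the limit game is monotone, and the difficulty appears only at finite $N$. Yardim et al. (2025) analyze independent learners in static monotone games, with a finite-population error no smaller than $N^{-1/2}$. Estimates of order $1/N$ are known for smooth models through the master equation (Cardaliaguet et al., 2019). Smoothness excludes kinks such as the one in Example 1.

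**Anonymous games.** One-shot Lipschitz anonymous games have pure profiles with gap $O(L|A|/N)$, obtained by rounding a fixed point (Daskalakis and Papadimitriou, 2015). Rounding cannot remove transition noise, as Example 1 shows. For one-shot anonymous games with a constant number of actions, Cheng et al. (2017) reach gap $N^{-1+a}$ in polynomial time and show that $N^{-1-a}$ would give a fully polynomial approximation scheme. Our algorithm treats dynamic games and is polynomial in the numbers of states and actions.

**Independent chains and exploration.** Occupancy-measure methods for independent chains cover zero-sum constrained games (Ding et al., 2023) and decentralized learning with many players (Etesami, 2024, 2026). These works do not address the finite-population error. Our transition estimator adapts reward-free exploration (Jin et al., 2020) and the layerwise truncation of Qiao et al. (2022). The use of a barrier's local norm to control bandit estimates goes back to Abernethy et al. (2008).

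## B Proofs of Theorem 3 and Corollary 4

Since $\varepsilon\ge\varepsilon_N$, we have $6L/\tau_\star\le N$, and hence $J\le2\log_2N$. Substituting in (2) gives
$$\frac{2L\sqrt H}{N}\le\frac\delta2.\tag{4}$$
This is the only use of the lower bound on $\varepsilon$ in the correctness proof.

Call a continuous field $G:B_w\to E_w$ *$\lambda$-stable* if, for all $u,u'\in B_w$,
$$\langle G(u)-G(u'),u-u'\rangle\le-\lambda\|u-u'\|^2+\frac\delta2\|u-u'\|.\tag{5}$$
Call $u^\star\in B_w$ a *solution* of $G$ if $\langle G(u^\star),u-u^\star\rangle\le0$ for all $u\in B_w$. Solutions exist by Lemma 11, and a solution in the relative interior of $B_w$ satisfies $G(u^\star)=0$.

The field $G_{w,\tau}$ is $(\tau/3)$-stable. Indeed, for $x=w(1+u)$ and $x'=w(1+u')$, the left side of (5) equals
$$\langle F(x)-F(x'),x-x'\rangle-\tau\sum_z\frac{(u_z-u_z')^2}{(1+u_z)(1+u'_z)}.$$
Each denominator is at most $9/4$. Also $\|x-x'\|_1\le\|w\|\,\|u-u'\|\le\sqrt H\|u-u'\|$, so Lemma 1 and (4) give (5). By induction, $G_j$ is $\lambda_j$-stable.

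We use four lemmas, proved in Appendices D–F.

**Lemma 6.** On the event of Lemma 2, with conditional probability at least $1-p/2$, every query is answered with error at most $\delta/2$.

**Lemma 7.** Each call of $\mathrm{Locate}(G,\lambda)$ in Algorithm 1 runs in polynomial time and makes $O(D^2\log(LD/\varepsilon))$ queries. If $G$ is $\lambda$-stable and the answers have error at most $\delta/2$, the output lies in $B_w$ and is within $2\delta/\lambda$ of every solution of $G$.

**Lemma 8.** If all answers have error at most $\delta/2$, then $G_0$ has a zero $u_0^\star$ with $\|u_0^\star\|\le1/4$.

**Lemma 9.** If all answers have error at most $\delta/2$, then $\|G_0(u_J)\|\le\tau_\star/2$.

**Nash Gap Analysis.** The events of Lemmas 2 and 6 hold together with probability at least $1-p$. On these events, write $u=u_J$, $x=w(1+u)$ and $g=G_0(u)$. For any $x'\in Q$, the vector $(x'-x)/w$ lies in $E_w$, so
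$$\langle g,(x'-x)/w\rangle=\langle F(x)+\tau_\star/x,\ x'-x\rangle.$$
Rearranging,
$$\langle F(x),x'-x\rangle=\sum_z\big(\tau_\star-(1+u_z)g_z\big)\Big(1-\frac{x'_z}{x_z}\Big)\le2\tau_\star D=\frac\varepsilon2.$$
The inequality holds because the first factor lies in $[0,2\tau_\star]$ by Lemma 9, and the second is at most 1.

Let $q$ be the true occupancy measure of $\pi^x$. It suffices to consider a Markov deviation $\pi'$. Put $q'=q^{\pi'}$ and $x'=\hat q^{\pi'}$. Lemma 2 gives $\|q-x\|_1\le\alpha$ and $\|q'-x'\|_1\le\alpha$. Using $0\le F\le1$ and the Lipschitz bound in Lemma 1,
$$\langle F(q),q'-q\rangle\le\langle F(x),x'-x\rangle+2\alpha+2L\alpha\le\varepsilon .$$
The left side is exactly the gain from the deviation.

**Sample Complexity Analysis.** Step 3 has $O(\sqrt D\log(D/\varepsilon))$ iterations and Step 4 has $J+1$. By Lemma 7, there are at most $R=\tilde O(D^{5/2})$ queries. The number of episodes is at most $D\lceil n_0/N\rceil+Rm$, which is the stated bound. The computation consists of dynamic programming, projections, ellipsoid updates and explicit convex programs. This proves Theorem 3. ∎

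**Regret Analysis.** Every profile has gap at most $H$. If $\varepsilon_N>1$, any learner has regret at most $H\varepsilon_NT$, which suffices.

Otherwise, run Algorithm 1 with $\varepsilon=\max\{\varepsilon_N,(NT)^{-1/3}\}$ and then repeat its output, stopping after episode $T$. The regret is at most $\varepsilon T$ plus $H$ times the episode bound of Theorem 3. Since $1/(N\varepsilon^2)\le T^{2/3}N^{-1/3}$, the first inequality of Corollary 4 follows. The second follows from
$$T^{2/3}N^{-1/3}=(T/N)^{1/3}(\sqrt T)^{2/3}\le T/N+\sqrt T.\qquad∎$$

## C Proof of Lemma 1

Fix a layer $h$ and restrict all vectors to it. Let $(\zeta_j,\zeta'_j)$, $j=1,\dots,N$, be independent copies of a maximal coupling of $x$ and $x'$. Thus $\Pr(\zeta_j\ne\zeta_j')=\frac12\|x-x'\|_1$. Using this coupling in (1) gives the Lipschitz bound.

Let $\mu=\frac1N\sum_je_{\zeta_j}$ and $\mu'=\frac1N\sum_je_{\zeta_j'}$. By monotonicity and exchangeability,
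$$0\ge\mathbb E\langle r(\mu)-r(\mu'),\mu-\mu'\rangle=\mathbb E\,W,\qquad W=\langle r(\mu)-r(\mu'),e_{\zeta_1}-e_{\zeta_1'}\rangle.$$

Condition on $(\zeta_1,\zeta'_1)=(a,b)$. If $a=b$, then $W=0$. Otherwise
$$W=r_a(\mu)-r_a(\mu')-r_b(\mu)+r_b(\mu').$$
By (1), the conditional means of $r_a(\mu)$ and $r_b(\mu')$ are $F_a(x)$ and $F_b(x')$. Moving one player changes an empirical distribution by at most $2/N$ in $\ell_1$. So the conditional means of $r_a(\mu')$ and $r_b(\mu)$ are within $2L/N$ of $F_a(x')$ and $F_b(x)$, respectively. In both cases,
$$\mathbb E[W\mid a,b]\ge\langle F(x)-F(x'),e_a-e_b\rangle-\frac{4L}N\mathbf 1\{a\ne b\}.$$
Taking expectations gives
$$0\ge\langle F(x)-F(x'),x-x'\rangle-\frac{2L}N\|x-x'\|_1.$$
Summing over layers completes the proof. ∎

## D Proofs of Lemma 2 and Lemma 6

**Proof of Lemma 2.** Let $\iota=\log(6D^2/p)$, and let $\pi_z$ be the policy run for $z$. Given the past and the set of trajectories that visit $z$, their next states are independent draws from $P(\cdot\mid z)$. Apply Lemma 10 to each visit frequency and each next-state frequency. With probability at least $1-3D^2e^{-\iota}=1-p/2$, all processed pairs satisfy
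$$\frac{n_z}{n_0}\ge q_z^{\pi_z}-\sqrt{\frac\iota{n_0}},\qquad\|\hat P(\cdot\mid z)-P(\cdot\mid z)\|_1\le3D\sqrt{\frac{\iota}{n_z}}\quad\text{if }n_z\ge1.$$
The second bound includes the smoothing error, which is at most $2D/n_z$. Put $\nu=5D\sqrt{\iota/n_0}$. Every trusted pair then satisfies $\rho_z\|\hat P(\cdot\mid z)-P(\cdot\mid z)\|_1\le\nu$.

Define $\bar q^\pi$ like $\tilde q^\pi$, with the same trusted pairs but with transitions $P$. Then $\bar q^\pi\le q^\pi$ and $\tilde q^\pi\le\hat q^\pi$. Substochastic matrices do not increase the $\ell_1$ norm, so telescoping over layers gives
$$\|\bar q_h^\pi-\tilde q_h^\pi\|_1\le\sum_{z\text{ trusted}}\tilde q^\pi_z\,\|\hat P(\cdot\mid z)-P(\cdot\mid z)\|_1\le D\nu .$$
In particular, $n_z/n_0\ge\rho_z-2D\nu$. An untrusted processed pair has $n_z/n_0\le\rho_z/2$, and therefore $\rho_z\le4D\nu$.

It follows that $\tilde q_h^\pi$ has mass at least $1-4D^2\nu$, and $\bar q^\pi_h$ has mass at least $1-4D^2\nu-D\nu$. By the triangle inequality,
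$$\|\hat q_h^\pi-q_h^\pi\|_1\le8D^2\nu+2D\nu\le10D^2\nu.$$
The sum over layers is at most $50HD^3\sqrt{\iota/n_0}\le\alpha$. ∎

**Proof of Lemma 6.** Condition on the past, and consider a query at $x$. Let $q$ be the true occupancy measure of $\pi^x$. By (1), $\mathbb Ey=qF(q)$.

Given the trajectories, $y_z$ is an average of $mN$ independent variables in $[0,1]$. Its conditional mean is the average of $(\mu_h)_z\,r_z(\mu_h)$ over the $m$ episodes. Changing one of the $mN$ independent trajectories changes this mean by at most $3L/(mN)$.

Apply Lemma 10 to both sources of randomness, with $\iota=\log(8DR/p)$. Except with probability $4e^{-\iota}$,
$$|y_z-\mathbb Ey_z|\le3L\sqrt{\iota/(mN)}.$$
A union bound over coordinates and queries gives $\|y-\mathbb Ey\|\le\delta/8$ throughout, with probability at least $1-p/2$.

Lemmas 1 and 2 give $\|qF(q)-xF(x)\|\le(1+L)\alpha\le\delta/8$. Dividing by $1+u\ge1/2$ at most doubles the total error, and projecting does not increase it. The regularization terms in $G_j$ are known exactly. ∎

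## E Implementation of Locate and Proof of Lemma 7

We use the accuracy-certificate argument of Nemirovski et al. (2010). Every answer in Algorithm 1 has norm at most
$$M=2\sqrt H+3200H\sqrt D+4L,$$
because $\|y\|\le\sqrt H$, $\tau\le1600H$ and $\sum_{j<J}\lambda_j\le4L$. Let $\eta=\delta^2/\lambda$, which is less than $M$, and let $k=\dim E_w\le D$.

Run the central-cut ellipsoid method in $E_w$, starting from $B_w$. For $k=1$ this is bisection.

- If the current center is outside $B_w$, cut with a hyperplane that keeps $B_w$.
- Otherwise query the center $v_t$, receive $g_t$, and keep $\{v:\langle g_t,v-v_t\rangle\ge0\}$.

Stop if $g_t=0$, or once the volume is below $(\eta/M)^k\,\mathrm{vol}(B_w)$. This takes $O(D^2\log(LD/\varepsilon))$ steps.

We claim that $\max_{v\in B_w}\min_t\langle g_t,v-v_t\rangle\le\eta$. This is clear if some $g_t=0$. Otherwise, suppose $v$ violates the claim. Since $B_w$ has diameter 1, the set $v+(\eta/M)(B_w-v)\subset B_w$ survives every cut. This contradicts the volume bound.

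By the minimax theorem, some probability vector $\omega$ satisfies
$$\max_{v\in B_w}\sum_t\omega_t\langle g_t,v-v_t\rangle=\frac12\Big\|\sum_t\omega_tg_t\Big\|-\sum_t\omega_t\langle g_t,v_t\rangle\le\eta .$$
The middle expression is an explicit convex function of $\omega$. Locate computes weights for which it is at most $2\eta$, and returns $\sum_t\omega_tv_t$.

Let $u^\star$ be a solution of $G$. Stability and the error bound give
$$\langle g_t,u^\star-v_t\rangle\ge\lambda\|v_t-u^\star\|^2-\delta\|v_t-u^\star\|.$$
Put $b=\sum_t\omega_t\|v_t-u^\star\|$. Averaging and using Jensen's inequality, $\lambda b^2-\delta b\le2\delta^2/\lambda$. Hence $b\le2\delta/\lambda$. The output is within $b$ of $u^\star$. ∎

## F Proofs of Lemma 8 and Lemma 9

**Proof of Lemma 8.** Call $x\in Q_+$ a *$\tau$-center* if $F(x)+\tau/x$ is orthogonal to $E$. A center exists for each $\tau>0$, by Brouwer's theorem applied to the continuous map
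$$x\mapsto\arg\max_{x'\in Q}\Big\{\langle F(x),x'\rangle+\tau\sum_z\log x'_z\Big\}.$$
We do not need uniqueness.

For $x,x'\in Q_+$, let $\chi^2=\sum_z(x_z-x_z')^2/(x_zx_z')$. Then
$$\mathrm{dist}(x,x')\le\chi,\qquad\|x-x'\|_1\le\sqrt H\,\chi,\qquad\sum_z\frac{x_z-x'_z}{x_z}\le\sqrt D\,\chi .$$
The first bound uses $|t|\le2|\sinh(t/2)|$. The other two use Cauchy–Schwarz, together with $\sum_zx_zx_z'\le H$ and $(x_z-x_z')/x_z\le|x_z-x_z'|/\sqrt{x_zx_z'}$.

Let $\tau\ge\tau'$ be consecutive values in Step 3, with centers $x$ and $x'$. Test both center conditions against $x-x'\in E$ and subtract. Lemma 1 and (4) give
$$\tau'\chi^2=\langle F(x)-F(x'),x-x'\rangle+(\tau-\tau')\sum_z\frac{x_z-x_z'}{x_z}\le\Big(\frac\delta2+(\tau-\tau')\sqrt D\Big)\chi.$$
Hence $\mathrm{dist}(x,x')\le\frac{\delta}{2\tau'}+\frac1{20}\le\frac1{10}$.

We show by induction that, after Step 2 and after each iteration of Step 3, the anchor $w$ is within distance $1/20$ of a $\tau$-center.

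Initially, let $x'$ maximize $\sum_z\log x_z$ over $Q$, so that $1/x'$ is orthogonal to $E$. Any $\tau$-center $x$ satisfies $\tau\chi^2=\langle F(x),x-x'\rangle\le H$. With $\tau=1600H$ this gives $\chi\le1/40$, and the claim follows from the choice of $w$.

After $\tau$ is decreased, a new center $x^\star$ is within distance $3/20$ of $w$. The vector $u^\star=x^\star/w-1$ lies in $E_w$, has norm at most $0.15e^{0.15}<1/4$, and is a zero of $G_{w,\tau}$. Lemma 7 gives $\|u-u^\star\|\le6\delta/\tau$. The function $\log(1+t)$ is 2-Lipschitz on $[-\frac12,\frac12]$, so the new anchor is within distance $12\delta/\tau\le1/20$ of $x^\star$. This completes the induction.

At the end of Step 3, take $u_0^\star=x^\star/w-1$ for the nearby $\tau_\star$-center $x^\star$. ∎

**Proof of Lemma 9.** Take $u_0^\star$ from Lemma 8, and let $u_j^\star$ be any solution of $G_j$ for $j\ge1$. By Lemma 7,
$$\|u_j-u_j^\star\|\le2\delta/\lambda_j.\tag{6}$$

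Fix $j<J$ and put $\Delta=u_{j+1}^\star-u_j^\star$. The solution conditions give $\langle G_{j+1}(u^\star_{j+1}),\Delta\rangle\ge0$ and $\langle G_j(u_j^\star),\Delta\rangle\le0$. Therefore
$$-2\delta\|\Delta\|\le\lambda_j\langle u_j^\star-u_j,\Delta\rangle\le\langle G_{j+1}(u_{j+1}^\star)-G_{j+1}(u_j^\star),\Delta\rangle\le-2\lambda_j\|\Delta\|^2+\frac\delta2\|\Delta\|.$$
So $\|\Delta\|\le3\delta/(2\lambda_j)$. Summing this geometric sequence and using (6),
$$\|u_J^\star-u_j^\star\|\le3\delta/\lambda_j,\qquad\|u_J^\star-u_j\|\le5\delta/\lambda_j .$$

In particular, $\|u_J^\star\|\le1/4+9\delta/\tau_\star<1/2$. Thus $G_J(u_J^\star)=0$, and
$$\|G_0(u_J^\star)\|=\Big\|\sum_{j<J}\lambda_j(u_J^\star-u_j)\Big\|\le5J\delta .$$

It remains to move from $u_J^\star$ to $u_J$. Since $\|w_h\|\le1$, Lemma 1 gives, on each layer,
$$\|w_h(F(x)-F(x'))_h\|\le L\|w_h(u-u')_h\|_1\le L\|(u-u')_h\|.$$
So $G_0$ is Lipschitz with constant $L+4\tau_\star\le2L\le\lambda_J$. By (6),
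$$\|G_0(u_J)\|\le(5J+2)\delta\le\tau_\star/2.\qquad∎$$

## G Proof of Theorem 5

Let $f:[0,1]^n\to[0,1]^n$ be as in Lemma 12, and let $A=\{1,\dots,n+1\}$.

**A Fixed-Point Problem on the Simplex.** For $u\in\Delta(A)$ and $j\le n$, put $\xi_j(u)=\min\{1,nu_j\}$. Define $\Phi:\Delta(A)\to\Delta(A)$ by
$$\Phi_j(u)=\frac{f_j(\xi(u))}n\quad(j\le n),\qquad\Phi_{n+1}(u)=1-\sum_{j\le n}\Phi_j(u).$$
The map $\varphi(u)=\Phi(u)-u$ has entries in $[-1,1]$. It is Lipschitz in the Euclidean norm with constant $\Lambda=2n\ell_0+1$. Since $\Phi(u)\in\Delta(A)$,
$$\max_a\varphi_a(u)-\langle\varphi(u),u\rangle\ge\langle\varphi(u),\Phi(u)-u\rangle=\|\varphi(u)\|^2.\tag{7}$$

Let $\theta=(\varepsilon_0/n)^2$. If the left side of (7) is at most $\theta$, then $|f_j(\xi(u))-nu_j|\le\varepsilon_0$ for all $j\le n$. Clipping $nu_j$ to $[0,1]$ does not increase this error, so $\xi(u)$ is an $\varepsilon_0$-fixed point of $f$.

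**The Game.** Set $\gamma=\theta/(12\Lambda^2)$ and $\beta=2\gamma^2\Lambda^2$. The first layer pays nothing. Action $a$ leads to the state $(a,\sigma)$, where $\sigma\in\{+1,-1\}$ is uniform. For a distribution $\mu$ over second-layer states, write
$$u_a=\mu_{(a,+1)}+\mu_{(a,-1)},\qquad v_a=\mu_{(a,+1)}-\mu_{(a,-1)}.$$
The reward in state $(a,\sigma)$ does not depend on the second-layer actions, and equals
$$\frac12-\frac14\Big(\sigma v_a\big(1-\gamma\varphi_a(u)\big)+\beta\|v\|^2u_a\Big).\tag{8}$$
In the mean-field limit $v=0$, so every policy is an equilibrium there.

**Verification of Assumption 1.** We have $\|u\|_1,\|v\|_1\le1$, and both vectors are 1-Lipschitz functions of $\mu$ in $\ell_1$. Hence (8) lies in $[0,1]$ and has Lipschitz constant at most $\frac14(1+\gamma+\gamma\Lambda+3\beta)\le1$.

For monotonicity, move along the segment between two distributions, with constant velocities $\dot u$ and $\dot v$. The inner product of the reward vector with $\dot\mu$ equals $-\frac14\psi$, where
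$$\psi=\big\langle v(1-\gamma\varphi(u)),\dot v\big\rangle+\beta\|v\|^2\langle u,\dot u\rangle.$$
It suffices to show that this Lipschitz function is nondecreasing along the segment. Put $b_1=\|\dot v\|$ and $b_2=\|v\|\,\|\dot u\|$. Almost everywhere,
$$\dot\psi\ge(1-\gamma)b_1^2-(\gamma\Lambda+2\beta)b_1b_2+\beta b_2^2\ge\tfrac12(b_1-2\gamma\Lambda b_2)^2\ge0,$$
where we used $\gamma\le1/2$ and $2\beta\le\gamma\Lambda$.

**Finite-Population Payoffs.** Condition on all first-layer actions, and let $\hat u$ be their empirical distribution. The signs are independent and uniform. For a player who chose $a$, we therefore have $\mathbb E[\sigma v_a]=1/N$ and $\mathbb E\|v\|^2=1/N$. That player's conditional expected reward is exactly
$$\frac12-\frac1{4N}+\frac{\gamma}{4N}\Big(\varphi_a(\hat u)-\frac\theta6\hat u_a\Big).\tag{9}$$

Take any profile. Let $\pi_i\in\Delta(A)$ be the first-layer distribution of player $i$, and let $\bar u=\frac1N\sum_i\pi_i$. If player $i$ chooses any fixed action $a$, independence gives
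$$\mathbb E\|\hat u-\bar u\|\le N^{-1/2}+2/N\le3N^{-1/2}.$$
So the expectation of the bracket in (9) is within $3\Lambda N^{-1/2}+\theta/6$ of $\varphi_a(\bar u)$.

Suppose the players' gaps average at most $\varepsilon$. Averaging over $i$ gives
$$\max_a\varphi_a(\bar u)-\langle\varphi(\bar u),\bar u\rangle\le\frac{4N\varepsilon}\gamma+\frac{6\Lambda}{\sqrt N}+\frac\theta3 .$$
The right side is at most $\theta$ when
$$N\ge(18\Lambda/\theta)^2=\Theta(n^6),\qquad\varepsilon\le\frac{\theta\gamma}{12N}=\Theta\Big(\frac1{n^6N}\Big).$$
Both conditions hold for suitable $c$ and $C$. By (7), $\xi(\bar u)$ is then an $\varepsilon_0$-fixed point of $f$.

**Conclusion.** An episode can be simulated with one query to $f$, made at $\xi(\hat u)$. Lemma 12 therefore gives part 1.

For part 2, a run with regret below $\varepsilon T$ contains a profile with gap below $\varepsilon$. One further query per episode, at $\xi(\bar u)$, then finds an approximate fixed point. By Lemma 12, this cannot succeed with probability $2/3$ on every instance when $T\le2^{c|A|}$ and $c$ is small enough.

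For part 3, both the construction and the decoding take polynomial time, so the second statement of Lemma 12 applies. ∎

## H Supporting Lemmas

**Lemma 10 (Hoeffding–McDiarmid).** Let $Y$ be a function of $k$ independent random variables that changes by at most $b$ when one of them is changed. For every $\iota>0$,
$$\Pr\big(Y-\mathbb EY\ge b\sqrt{k\iota/2}\big)\le e^{-\iota},$$
and the same bound holds for $\mathbb EY-Y$.

**Lemma 11 (Hartman–Stampacchia).** If $B$ is a nonempty compact convex subset of a Euclidean space and $G$ is a continuous vector field on $B$, then some $u^\star\in B$ satisfies $\langle G(u^\star),u-u^\star\rangle\le0$ for all $u\in B$.

**Lemma 12 (Babichenko, 2016; Rubinstein, 2018; building on Hirsch et al., 1989).** There are absolute constants $\ell_0\ge1$ and $\varepsilon_0\in(0,1)$ such that the following holds. Given $f:[0,1]^n\to[0,1]^n$ that is $\ell_0$-Lipschitz in $\|\cdot\|_\infty$, consider the problem of finding $\xi$ with $\|f(\xi)-\xi\|_\infty\le\varepsilon_0$. Every randomized algorithm that succeeds with probability at least $2/3$ needs $2^{\Omega(n)}$ evaluations of $f$ in the worst case. When $f$ is given by a circuit, the problem is PPAD-hard.
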